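# Necessity of Explaining Away in Structured Sparse Estimation via Nikodym Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many priors for structured sparsity are attractive: evidence for one variable never counts against another. Ferromagnetic Markov random fields, the group counting prior and the Bayesian group Lasso are all of this kind. The set cover prior is not, and its explain-away effect has been proposed as one of its advantages. We prove that this effect can be indispensable. Suppose the groups admit a Nikodym set no larger than the support of the signal, as happens for overlapping communities, hash tables and arithmetic progressions. Then, to first order in the exponent, no attractive prior is more likely to hit the support than a uniformly random guess. As a consequence, every attractive prior needs order $s\log(p/s)$ measurements to recover $s$ of $p$ variables, in problems where any number much larger than $s$ suffices for the set cover prior. We also characterize the group structures from which monotone shrinkage can benefit. For arithmetic progressions, such a benefit is equivalent to the arithmetic Kakeya conjecture.

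## 1 Introduction

Structure in the support of a sparse signal reduces the amount of data needed to estimate it. If $s$ relevant variables out of $p$ form a union of $k$ groups out of $M$, the sample complexity drops from order $s\log(p/s)$ to order $s+k\log M$, even when the groups overlap [1].

The usual Bayesian way to encode such structure is to let related variables reinforce each other. This is done by Markov random fields (MRFs) on relevance indicators [2, 3], by the Bayesian group Lasso [4], and by priors built from submodular penalties [5]. All of these are *attractive*, meaning that their densities are log-supermodular.

Liu, Zhang and Caetano [6] proposed the set cover prior (SCP), which activates groups independently and derives the relevant variables from the active groups. On an example with three variables, they showed that their construction exhibits *explaining away* [7], whereas the MRF and group counting priors do not. SCP also performed better in their experiments. This leaves open whether explaining away is essential. A better attractive prior, with higher-order potentials or hidden layers, might match SCP.

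Related limitations are known in other settings. Set cover penalties need not be submodular [8], and covering costs cannot be well approximated by monotone cost shares [9]. Exponential random graph models with positive subgraph terms typically produce Erdős–Rényi graphs, possibly with a planted clique or hub [10, 11]. These results concern a fixed cost function or typical samples from particular models. Estimation lower bounds are known for separable penalties under specially chosen designs [12]. To our knowledge, none of this work bounds what the whole class of attractive priors can gain from a group structure.

We prove such a bound in Section 3. The obstruction is a *Nikodym set*: a small set which contains, for almost every variable, all the other members of some group through it. An attractive prior that rewards the completion of groups must then reward almost every variable at once, and normalization forbids this. The bound is non-asymptotic and assumes no symmetry or parametric form of the prior.

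Section 4 shows that the posterior consequently fails under every design, at signal strengths where SCP succeeds. Section 5 gives a converse for the larger class of monotone shrinkage rules: they can benefit from the groups exactly when a fractional form of the Nikodym obstruction is absent. Deciding this for arithmetic progressions is equivalent to the arithmetic Kakeya conjecture of Katz and Tao [13].

## 2 Preliminaries on Attractive Priors

Let $\mathcal G$ be a family of $M$ groups $g\subseteq[p]$. Until Section 5, every group has $B$ elements and every variable lies in $\Delta$ groups.

Under SCP each group is active independently with probability $p_0$. As in the experiments of [6], the support $U$ is the union of the active groups. We write
$$\rho=\Pr(i\in U),\qquad s=\rho p=\mathbb E|U|.$$
The signal $\theta$ has independent $\mathcal N(0,1)$ entries on $U$ and vanishes elsewhere. We observe $y\sim\mathcal N(X\theta,\sigma^2I_n)$.

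A distribution on $[0,\infty)^p$ is **attractive** (also called MTP$_2$ [14]) if it has a density $f$, with respect to a product of $\sigma$-finite measures, such that
$$f(x)f(x')\le f(x\vee x')f(x\wedge x').$$
Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Random sets are identified with their indicator vectors.

We use the four functions theorem [14, 15]. It states that if nonnegative functions satisfy $f_1(x)f_2(x')\le f_3(x\vee x')f_4(x\wedge x')$ for all $x,x'$, then $\int f_1\int f_2\le\int f_3\int f_4$. Together with the definition, it gives two closure properties.

* Attractiveness is preserved by marginalization, and by reweighting with functions of single coordinates.
* If $x$ is attractive, so is the random set $\{i:x_i>\tau\}$.

We call a prior on $\beta\in\mathbb R^p$ attractive if $|\beta|=(|\beta_i|)_i$ is attractive and the signs are uniform and independent given $|\beta|$. The overlapped Bayesian group Lasso is an example.

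Another example is any scale mixture $\beta_i\mid z\sim\mathcal N(0,z_i)$ with attractive relevance vector $z$, because the normal kernel is log-supermodular in $(|\beta_i|,z_i)$. This includes the sparsity-favoring group counting prior and the ferromagnetic Ising and Gaussian MRF priors considered in [6]. It also includes log-supermodular fields of any order, with any number of hidden variables.

Under an attractive law, the conditional distribution of one coordinate increases stochastically with the others [14]. So there is no explaining away. Below, an attractive prior may depend on $\mathcal G$, $p_0$, $X$ and $\sigma$.

## 3 Attractive Priors with Overlapped Groups

### 3.1 Nikodym Sets

**Definition 1.** A random set $H\subseteq[p]$ with $|H|\le h$ is an *$(h,\delta)$-Nikodym set* if the following holds for every variable $i$. One can couple $H$ with a uniformly random group $g\ni i$ so that $g\setminus\{i\}\subseteq H$ with probability at least $1-\delta$.

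**Communities and motifs.** Let the variables be the pairs among $N$ nodes. Let the groups be the copies of a graph on $a$ nodes without isolated nodes, for example a clique.

Choose a uniform set $Z$ of $a$ nodes, and let $H$ consist of all pairs meeting $Z$. This is the hub graph of saturation theory [16]. Given a pair $i$, choose $a-2$ nodes of $Z\setminus i$ uniformly. Then choose a uniform copy containing $i$ on these nodes and the endpoints of $i$. By symmetry the copy is uniform among those through $i$, and all its other pairs lie in $H$. Hence $h=aN$ and $\delta=0$.

For cliques with $\rho$ small, $h=O(s)$ means that a node belongs on average to at least a constant number of active communities.

**Hash tables.** Let $D\ge4$ be a power of two. The hyperplanes through the origin of $\mathbb F_2^{\log_2D}$ give sets $I_1,\dots,I_{D-1}\subset[D]$ of size $D/2$, with pairwise intersections of size $D/4$. The variables are the buckets $(j,v)$ with $v\in\{0,1\}^{I_j}$. Each key $x\in\{0,1\}^D$ defines the group $\{(j,x|_{I_j}):j<D\}$. Thus $p=(D-1)2^{D/2}$ and $M=2^D\le p^2$.

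Draw a uniform key $w$. For all $l\ne j$, put in $H$ the buckets $(l,x|_{I_l})$ of all keys $x$ that agree with $w$ outside $I_j$. Given $i=(j,v)$, use the key equal to $v$ on $I_j$ and to $w$ elsewhere. This gives $h=D^22^{D/4}=p^{1/2+o(1)}$ and $\delta=0$.

**Arithmetic progressions.** We adapt the quadratic construction of Green and Ruzsa [13, Section 5]. Let $p$ be the product of the $m$ primes in $(B,2B]$. The groups are the $B$-term progressions in $\mathbb Z_p$ whose difference is a unit. Put
$$K=\{x+\lambda x^2:\ x\in\mathbb Z_p,\ 0<|\lambda|<B\}.$$
Modulo a prime factor $\ell$, each of these quadratics takes $(\ell+1)/2$ values. So $|K|\le 2eBp\,2^{-m}$.

Let $H=uK+v$, with $u$ a uniform unit and $v$ uniform. Given $i$, the element $x=(i-v)/u$ is uniform and independent of $u$. If $x$ is a unit, then $d=ux^2$ is a uniform unit and $i+\lambda d\in H$ for $0<|\lambda|<B$. Place $i$ at a uniform position of a progression with difference $d$. By the prime number theorem, $B\sim\log p$, $\delta\le m/B\to0$, and $h\le p^{1-c/\log\log p}$ for a constant $c>0$.

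### 3.2 Prior Mass near the Support

**Theorem 1.** *Suppose $\mathcal G$ has an $(h,\delta)$-Nikodym set with $h\ge s$. Let $t\ge s$, put*
$$L=\log\frac{ps}{th},\qquad \alpha=\Big(\delta+\frac{5+\log L}{L}\Big)^{1/2},$$
*and assume $L\ge2$. Let $Q$ be any attractive law of a random set $T\subseteq[p]$. With probability at least $1-\alpha$ over $U$, for all $r\ge0$,*
$$Q\big(|T|\le t,\ |T\cap U|\ge r\big)\le e^{-L(r-\alpha s)}.\tag{1}$$

When $h=O(s)$, $\delta\to0$ and $t=o(p)$, the right side is $(t/p)^{r-o(s)}$ for $r=O(s)$. A uniformly random set of size $t$ has the same exponent. Knowledge of the groups then brings no first-order gain.

*Proof.* The plan is to turn $Q$ into a submodular code, show that a low price for the variables of $U$ implies a low price for all variables, and compare this with Kraft's inequality.

*Step 1: a submodular code.* Let $q=s/t$ and define
$$G(A)=-\log\sum_{T\supseteq A}Q(T)e^{-q|T|},\qquad F(S)=\min_{A\subseteq S}\big\{G(A)+L|S\setminus A|\big\}.$$
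The function $G$ takes values in $[0,\infty]$ and is nondecreasing. It is submodular by the four functions theorem.

The function $F$ is finite and nonnegative. It is also submodular: if $A,A'$ are optimal for $S,S'$, use $A\cup A'$ for $S\cup S'$ and $A\cap A'$ for $S\cap S'$. Hence the price
$$c_i(S)=F(S\cup\{i\})-F(S\setminus\{i\})$$
is nonincreasing in $S$. It lies in $[0,L]$, by the definition of $F$ and the monotonicity of $G$.

We have
$$\sum_Aq^{|A|}e^{-G(A)}=\sum_TQ(T)(1+q)^{|T|}e^{-q|T|}\le1.$$
Since $pqe^{-L}=h$, this gives the Kraft inequality
$$\sum_Sq^{|S|}e^{-F(S)}\le(1+qe^{-L})^p\le e^h.\tag{2}$$

*Step 2: the Nikodym set transfers prices.* Define the average price on the support by
$$\bar c=\frac1s\,\mathbb E\sum_{i\in U}c_i(U)=\frac1p\sum_i\mathbb E[c_i(U)\mid i\in U].$$
Fix $i$, and let $V$ be the union of the active groups that avoid $i$. Take $(g,H)$ as in Definition 1, independent of the activations.

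Given $i\in U$, exactly one active group contains $i$ with probability at least $1-\rho$. To see this, condition on the first such group in a fixed order. Given that there is exactly one, $U$ has the law of $V\cup g$. Therefore
$$\mathbb E\,c_i(U\cup H)\le\mathbb E\,c_i(V\cup H)\le\mathbb E\,c_i(V\cup g)+\delta L\le\mathbb E[c_i(U)\mid i\in U]+(\delta+\rho)L.\tag{3}$$

*Step 3: the average price is high.* Let $W$ contain each variable independently with probability $hL/p$, independently of $U$ and $H$. This probability is below one because $L\le\log(p/h)$. By monotonicity and submodularity,
$$F(W)\le F(U\cup H)+\sum_{i\in W}c_i(U\cup H).$$
Taking expectations and using (3) and $s\le h$,
$$\mathbb EF(W)\le F(\emptyset)+2hL+hL\big(\bar c+(\delta+\rho)L\big).$$
The entropy of $W$ is at least $hL\log(p/(hL))$. So Gibbs' inequality and (2) give
$$\mathbb EF(W)\ge hL\log\frac{pq}{hL}-h=hL(L-\log L)-h.$$
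Now $L\ge2$ and $\rho L\le\rho\log(1/\rho)\le1/e$. Comparing the two bounds yields
$$L-\bar c\le\delta L+\log L+3+\frac{F(\emptyset)}{hL}.\tag{4}$$

*Step 4: from prices to mass.* Let $D(U)=F(\emptyset)+L|U|-F(U)\ge0$. Submodularity gives $F(U)-F(\emptyset)\ge\sum_{i\in U}c_i(U)$, so $\mathbb ED(U)\le s(L-\bar c)$. By (4),
$$\mathbb E\big[D(U)+|U|+s\big]\le\alpha^2sL+F(\emptyset)/L.$$
Since $\alpha\ge1/L$, Markov's inequality shows that with probability at least $1-\alpha$,
$$D(U)+|U|+s\le\alpha sL+F(\emptyset).$$

For every $A\subseteq U$,
$$G(A)\ge F(U)-L|U\setminus A|=L|A|+F(\emptyset)-D(U).$$
Moreover $Q(|T|\le t,\ T\supseteq A)\le e^{s-G(A)}$, since $qt=s$. Summing over the at most $2^{|U|}$ sets $A\subseteq U$ with $|A|\ge r$ proves (1). □

The dependence on $h$ is also sharp for cliques. Let $v(T)$ count the nodes touched by $T$, and consider the group counting prior $Q(T)\propto N^{-|T|-2v(T)}$. Its normalizer is at most $\sum_vN^{-v}e^{v/2}\le2$ for $N\ge4$. If $a\to\infty$ and $a=N^{o(1)}$, then $v(U)=o(|U|)$. So $Q(U)=(h/p)^{(1+o(1))|U|}$, which matches (1) at $t\asymp s$.

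## 4 Analysis of the Posterior

We now let $p\to\infty$ under the following assumption.

**(A)** $\rho\to0$, $B=o(s)$, and $\mathcal G$ has an $(h,\delta)$-Nikodym set with $h=O(s)$ and $\delta\to0$.

The signal strength is $\gamma=\max_i\|X_i\|^2/\sigma^2$, where the $X_i$ are the columns of $X$. We write $\Lambda=\log(p/s)$.

**Theorem 2.** *Assume (A), and fix $\varepsilon\in(0,1)$.*

*(i) For every design with $\gamma=o(\Lambda)$ and every attractive prior, the posterior mass of $\{\beta:\|\beta-\theta\|^2\le(1-\varepsilon)\|\theta\|^2\}$ tends to zero in probability.*

*(ii) Let $X=I$ and $1\le\gamma=o(\Lambda)$. For every scale mixture with attractive $z$, the posterior mean satisfies $\|\hat\beta-\theta\|^2\ge(1-\varepsilon)\|\theta\|^2$ with probability tending to one.*

*(iii) Suppose $\log M=O(B)$ and $\gamma\to\infty$. Let $X=I$, or let $X$ have independent standard normal entries with $n/s\to\infty$. Then the SCP posterior mass of $\{\beta:\|\beta-\theta\|^2\le\varepsilon\|\theta\|^2\}$ tends to one in probability.*

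The condition $\log M=O(B)$ holds for hash tables, for progressions, and for cliques with $a\ge\log N$.

For example, take a Gaussian design with $\sigma^2=s$, so that $\gamma\sim n/s$. Throughout the range
$$s\ll n\ll s\log(p/s),$$
SCP recovers the signal, while a draw from any attractive posterior is asymptotically no better than zero. For hash tables with $s=p^{3/4}$, the gap is of order $\log p$. This is the entire gap between structured and unstructured sparsity.

*Proof.* Enlarge $h$ so that $h\ge s$. The Efron–Stein inequality gives $\operatorname{Var}|U|\le Mp_0B^2=O(Bs)=o(s^2)$. Hence, with probability tending to one,
$$|U|\sim s,\qquad\|\theta\|^2\sim s,\qquad\|\theta\|_1\le s,\qquad\sum_i\theta_i^4\le4s.\tag{5}$$

*(i)* Let $\mathcal B$ be the ball in the statement, and put $T=\{i:|\beta_i|>\varepsilon/4\}$. On (5), every $\beta\in\mathcal B$ has $\|\beta\|^2\le5s$, so $|T|\le80s/\varepsilon^2$. Also
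$$\|\beta-\theta\|^2\ge\|\theta\|^2-\sum_{i\in T\cap U}\theta_i^2-\frac\varepsilon2\|\theta\|_1.$$
Thus $\sum_{i\in T\cap U}\theta_i^2\ge\varepsilon s/3$, and Cauchy–Schwarz gives $|T\cap U|\ge\varepsilon^2s/36$.

Let $Q$ be the prior, and put
$$m_0=\int e^{-\gamma\|\beta\|^2/2}\,dQ,\qquad dQ'=m_0^{-1}e^{-\gamma\|\beta\|^2/2}\,dQ.$$
The law of $T$ under $Q'$ is attractive. Apply Theorem 1 with $t=80s/\varepsilon^2$, so that $L=\Lambda-O(1)$ and $\alpha\to0$. With probability tending to one,
$$Q(\mathcal B)\le m_0e^{5\gamma s/2}Q'(\mathcal B)\le m_0\exp\big(5\gamma s/2-\varepsilon^2s\Lambda/40\big).\tag{6}$$

Write the likelihood as $\ell(\beta)=\exp\{(y^\top X\beta-\|X\beta\|^2/2)/\sigma^2\}$. Jensen's inequality over the signs of $\beta$ gives $\int\ell\,dQ\ge m_0$.

Given $\theta$, the ratio $\ell(\beta)/\ell(\theta)$ has mean one. So $\int_{\mathcal B}\ell\,dQ\le e^s\ell(\theta)Q(\mathcal B)$ with probability at least $1-e^{-s}$.

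Finally, given $\theta$, the variable $\log\ell(\theta)$ is $\mathcal N(v/2,v)$ with $v=\|X\theta\|^2/\sigma^2$, and $\mathbb Ev\le\gamma s$. By (6), the posterior mass of $\mathcal B$ is at most
$$\exp\big(O_P((\gamma+1)s)-\varepsilon^2s\Lambda/40\big),$$
which tends to zero.

*(ii)* Write $y_i=(\sigma^2+\mathbb I(i\in U))^{1/2}Z_i$. The vector $Z$ is standard normal and independent of $U$.

Let $Q^y$ and $Q^0$ be the posteriors of $z$ given the observations $y$ and $\sigma Z$. The ratio of their likelihoods is $\prod_{i\in U}\exp\{-Z_i^2/(2\sigma^2+2z_i)\}$. It lies between $e^{-\gamma\|Z_U\|^2/2}$ and $1$, so
$$Q^y\le e^{\gamma\|Z_U\|^2/2}\,Q^0.$$

Fix $\tau\in(0,1)$. Put $T=\{i:z_i/(\sigma^2+z_i)>\tau\}$ and $t=p\rho^{1/5}$. The measure $Q^0$ is attractive and independent of $U$. Theorem 1, applied conditionally on $Z$ with $L=\Lambda/5-O(1)$, therefore gives
$$Q^y\big(|T|\le t,\ |T\cap U|\ge\tau s\big)=o_P(1).\tag{7}$$

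If $\|\hat\beta\|^2>9s$, the claim follows from (5) and the triangle inequality. Otherwise write $\hat\beta_i=w_iy_i$, where $w_i=\mathbb E[z_i/(\sigma^2+z_i)\mid y]\in[0,1]$. With $\zeta=\rho^{1/4}$,
$$\tau\,\mathbb E\big[|T|\,\big|\,y\big]\le\sum_iw_i\le\#\{i:|Z_i|\le\zeta\}+\frac{\sqrt\gamma\,\|\hat\beta\|_1}{\zeta}=O_P(\sqrt\gamma\,p\rho^{1/4})=o_P(t).$$
The restriction $|T|\le t$ can thus be dropped from (7). It follows that
$$\sum_{i\in U}w_i\le\tau|U|+\mathbb E\big[|T\cap U|\,\big|\,y\big]\le(2\tau+o_P(1))s.$$

With probability tending to one, $\sum_{i\in U}y_i^2\theta_i^2\le5s$. Cauchy–Schwarz then gives $\hat\beta^\top\theta\le4\sqrt\tau\,s$, and so $\|\hat\beta-\theta\|^2\ge\|\theta\|^2-8\sqrt\tau\,s$. Take $\tau$ small.

*(iii)* With probability tending to one, at most $2s/B$ groups are active. There are $e^{O(s)}$ unions of that many groups, each of size at most $2s$.

For such a family of supports, the least squares estimator $\tilde\beta$ has squared error $O_P(\sigma^2s)$ when $X=I$. Under the Gaussian design with $n/s\to\infty$, its squared error is $O_P(\sigma^2s/n)$ [1, Theorems 6.1 and 6.2]. Since $\log p\le\log(MB)=o(s)$, the Gaussian columns have squared norms uniformly asymptotic to $n$. Both errors are therefore $O_P(s/\gamma)=o_P(s)$.

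A draw $\beta$ from the SCP posterior has the same joint law with the data as $\theta$. Hence $\|\beta-\tilde\beta\|^2=o_P(s)$ as well, and the triangle inequality finishes the proof. □

## 5 Characterization for Monotone Shrinkage

In this section $X=I$, $\sigma=1$ and $\theta$ is deterministic. The groups are arbitrary sets of size at most $B$, and risk means $\mathbb E\|\hat\beta-\theta\|^2$.

An estimator is **monotone** if every $|\hat\beta_i|$ is a nondecreasing function of $(|y_1|,\dots,|y_p|)$. Posterior means of attractive scale mixtures are monotone, since $(z,|y|)$ is then attractive. Block thresholding is another example.

### 5.1 The Saturation Number

We need a fractional version of Definition 1.

**Definition 2.** Take a list $A_1,\dots,A_m$ of subsets of groups and a list $H_1,\dots,H_l$ of subsets of $[p]$, with repetitions allowed. A *matching* is a set of triples $(i,a,b)$ with $A_a\setminus H_b=\{i\}$, in which no pair $(i,a)$ and no pair $(i,b)$ occurs twice. For $R\ge1$, the *saturation number* is
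$$\nu(R)=\sup\frac1m\Big(\#\text{triples}-R\sum_b(|H_b|+1)\Big),$$
where the supremum is over all lists and matchings.

Thus $\nu(R)$ measures how many variables per group can be completed by sets that each complete more than $R$ times their own size.

The dual object is a *certifier of budget $R$*. This is a family of nondecreasing functions $f_i:2^{[p]\setminus\{i\}}\to[0,1]$ such that
$$\sum_{i\notin H}f_i(H)\le R(|H|+1)\quad\text{for all }H.\tag{8}$$
Its *loss* is the maximum of $\sum_{i\in A}(1-f_i(A\setminus\{i\}))$ over subsets $A$ of groups.

**Lemma 1.** *The minimum loss of a certifier of budget $R$ is $\nu(R)$.*

*Proof.* Each triple satisfies $1\le1-f_i(A_a\setminus\{i\})+f_i(H_b)$. Summing over a matching shows that every loss is at least $\nu(R)$.

Conversely, minimize $v$ over $x_{iA},f_{iH}\ge0$ subject to
$$\sum_{i\in A}x_{iA}\le v,\qquad\sum_{i\notin H}f_{iH}\le R(|H|+1),\qquad x_{iA}+f_{iH}\ge1\ \text{ if }A\setminus H=\{i\}.$$
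Call the optimum $v^*$. The functions $f_i(S)=\min\{1,\min_{H\supseteq S,\,i\notin H}f_{iH}\}$ form a certifier of loss at most $v^*$.

The dual program maximizes $\sum w_{iAH}-R\sum_H\omega_H(|H|+1)$ over nonnegative variables with
$$\sum_A\pi_A=1,\qquad\sum_Hw_{iAH}\le\pi_A,\qquad\sum_Aw_{iAH}\le\omega_H.$$
It has an optimal vertex, which is rational. Let $m$ be a common denominator. Take $m\pi_A$ copies of $A$, $m\omega_H$ copies of $H$, and $mw_{iAH}$ triples of each type. The constraints allow these triples to form a matching, so $\nu(R)\ge v^*$. □

### 5.2 Lower and Upper Bounds

**Theorem 3.** *Let $\max(B,e^8)\le R\le p$ and $j=\lceil\log(Mp)/\log R\rceil$.*

*(i) Suppose a monotone estimator has risk at most $\sqrt R(\|\theta\|_0+1)$ for all $\theta$. Then its risk is at least $\frac18\nu(R)\log R$ at some $\theta$ supported within one group.*

*(ii) There is a monotone estimator with risk at most $C(\|\theta\|_0+1)\log p$ for all $\theta$, and at most*
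$$C\big(1+\|\theta\|_0\log R+kj\,\nu(R)\log p\big)$$
*whenever $k$ groups cover the support of $\theta$. Here $C$ is an absolute constant.*

*Proof.* *(i)* Let $\mu^2=\log R$. For $i\notin H$, let $a_i(H)$ and $a_i^0(H)$ be the probabilities of $|\hat\beta_i|>\mu/2$ under $\theta=\mu\mathbf 1_{H\cup\{i\}}$ and $\theta=\mu\mathbf 1_H$. Monotonicity of the estimator makes $a_i$ nondecreasing.

Under the first signal, the likelihood ratio of the two exceeds $e^{\mu^2/2}=\sqrt R$ with probability $1/2$. So $a_i\le1/2+\sqrt R\,a_i^0$. The risk assumption gives
$$\sum_{i\notin H}a_i^0(H)\le4\sqrt R(|H|+1)/\mu^2.$$
As $\mu^2\ge8$, the functions $f_i=(2a_i-1)_+$ form a certifier of budget $R$.

Let $A$ attain its loss, which is at least $\nu(R)$ by Lemma 1. Since $1-a_i\ge(1-f_i)/2$, the risk at $\mu\mathbf 1_A$ is at least
$$\frac{\mu^2}4\sum_{i\in A}\big(1-a_i(A\setminus\{i\})\big)\ge\frac{\mu^2}8\,\nu(R).$$

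*(ii)* Take an optimal certifier, and call the variables in $Y=\{i:y_i^2>6\log R\}$ marked. Set $\hat\beta_i=\phi_iy_i$, where $\phi_i=0$ if $i\notin Y$, and $\phi_i=1$ if $y_i^2>6\log p$. In the remaining case set
$$\phi_i=\max_{g\ni i}\ \min_{|J|\le j}f_i\big((Y\cap g)\setminus(J\cup\{i\})\big),$$
with an empty maximum equal to zero. This estimator is monotone. Let $S$ be the support of $\theta$.

A variable outside $S$ is marked with probability at most $R^{-3}$. Hence some group contains more than $j$ such marks with probability at most $M(B/R^3)^{j+1}\le p^{-2}$. Outside this event, $\phi_i\le f_i(S)$ for all $i\notin S$ with $y_i^2\le6\log p$. By (8), with $Z$ standard normal, the risk outside $S$ is at most
$$p\,\mathbb E[Z^2;Z^2>6\log p]+\frac{6\log p}p+R(|S|+1)\,\mathbb E[Z^2;Z^2>6\log R]=O(|S|+1).$$

For $i\in S$ we have $(\hat\beta_i-\theta_i)^2\le2(y_i-\theta_i)^2+2(1-\phi_i)y_i^2$. The quantity $(1-\phi_i)y_i^2$ is at most $6\log R$ if $i$ is unmarked, and at most $6(1-\phi_i)\log p$ if $i$ is marked. This proves the first bound. The second follows once we show, for every group $g$,
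$$\sum_{i\in Y\cap g}(1-\phi_i)\le e(j+1)\,\nu(R).\tag{9}$$

For each $i\in Y\cap g$, choose $J_i\not\ni i$ attaining the inner minimum for this $g$. Let $A$ contain each element of $Y\cap g$ independently with probability $1/(j+1)$. With probability at least $1/(e(j+1))$, the set $A$ contains $i$ and avoids $J_i$. In that case $f_i(A\setminus\{i\})\le\phi_i$. Taking expectations in $\sum_{i\in A}(1-f_i(A\setminus\{i\}))\le\nu(R)$ gives (9). □

Coordinatewise thresholding has risk $O(kB\log p)$ on signals covered by $k$ groups. We say that *monotone shrinkage benefits* from a sequence of group structures if some monotone estimators satisfy both of the following:

* Their risk on these signals is $o(kB\log p)$, uniformly in $k\ge1$.
* Their risk is at most $p^{o(1)}(\|\theta\|_0+1)$ on all signals.

The second condition excludes polynomial losses when the groups are misspecified.

**Corollary 1.** *Let $M\le p^{O(1)}$ and $B=p^{o(1)}$. Monotone shrinkage benefits if and only if $\nu(p^\varepsilon)=o(B)$ for every fixed $\varepsilon\in(0,1)$.*

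*Proof.* Necessity is Theorem 3(i) with $R=p^\varepsilon$. For sufficiency use part (ii), where $j=O(1/\varepsilon)$. Let $\varepsilon\to0$ so slowly that $p^\varepsilon\ge\max(B,e^8)$ and $\nu(p^\varepsilon)=o(\varepsilon B)$. □

For the regular structures of Section 2, averaging (8) over an $(h,\delta)$-Nikodym set with $h\ge1$ gives $\nu(R)\ge B(1-\delta-3Rh/p)$. So monotone shrinkage does not benefit from hash tables.

In the other direction, suppose each variable lies in at most $\Delta$ groups. Let $f_i(H)$ indicate that $i$ shares a group with an element of $H$. This certifier shows $\nu(B\Delta)\le1$. Monotone shrinkage therefore benefits whenever $B\to\infty$ and $B\Delta=p^{o(1)}$.

### 5.3 Arithmetic Progressions

For $\Gamma\subset\mathbb Z^2$ write $\pi_\lambda(\Gamma)=\{x+\lambda d:(x,d)\in\Gamma\}$. The *arithmetic Kakeya conjecture* states that for every $\varepsilon>0$ there is an $m$ such that every finite $\Gamma$ satisfies
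$$|\pi_0(\Gamma)|\le\max_{\lambda\in\mathbb Z,\ 0<|\lambda|\le m}|\pi_\lambda(\Gamma)|^{1+\varepsilon}.\tag{10}$$

This is [13, Conjecture 3] after a rational change of coordinates. The distinguished linear form is taken as $x$. A form proportional to none of the given ones is taken as $d$, scaled to make the slopes integers. The conjecture has also been related to sets of integers that complete progressions [17].

**Theorem 4.** *Let $p$ range over the primes, and let the groups be the $B$-term progressions in $\mathbb Z_p$. The arithmetic Kakeya conjecture holds if and only if monotone shrinkage benefits for every sequence $B\to\infty$ with $B=p^{o(1)}$.*

*Proof.* Assume the conjecture, and fix $\varepsilon$ and its $m$. Let $f_i(H)$ indicate that for some $d$ we have $i+\lambda d\in H$ for all $0<|\lambda|\le m$.

Lift these pairs $(i,d)$ to $\{0,\dots,p-1\}^2$. Each projection on the right of (10) then has at most $(2m+1)|H|$ values. So for large $p$, the family $f$ is a certifier of budget $p^{2\varepsilon}$.

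Let $A$ be a subset of a group. The positions of the elements $i\in A$ with $f_i(A\setminus\{i\})=0$ contain no progression of length $2m+1$, since its middle term would be certified. By Szemerédi's theorem [18], such a subset of $\{1,\dots,B\}$ has $o(B)$ elements. Lemma 1 and Corollary 1 give the benefit.

Now suppose the conjecture fails for some $\varepsilon$. Fix $B$, and choose $\Gamma$ violating (10) with $m=B$. We use tensor powers and random projection, as in [13]. Put $n_0=|\pi_0(\Gamma)|\ge2$ and $l=\lfloor\log p/\log n_0\rfloor$. In $\mathbb Z^l$, consider the Cartesian powers
$$E=\pi_0(\Gamma)^l,\qquad K=\bigcup_{0<|\lambda|\le B}\pi_\lambda(\Gamma)^l.$$
They satisfy $p/n_0\le|E|\le p$ and $|K|\le2Bp^{1/(1+\varepsilon)}$.

For large $p$, a uniform homomorphism $\chi:\mathbb Z^l\to\mathbb Z_p$ identifies two given points of $E$ with probability $1/p$. So some $\chi$ has $|\chi(E)|\ge|E|/2$. Put $H=\chi(K)$ and $I=\chi(E)\setminus H$. Then $|I|\ge p/(4n_0)$ for large $p$.

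Each $i\in I$ has a $d$ with $i+\lambda d\in H$ for $0<|\lambda|\le B$, and $d\neq0$ because $i\notin H$. Hence, for each position $b$, there is a progression $g$ with $i$ in position $b$ and $g\setminus H=\{i\}$.

Take any certifier of budget $R=p^{\varepsilon/(2+2\varepsilon)}$. Let $\bar f_b$ be the mean of $f_i(g\setminus\{i\})$ over all ordered progressions $g$, with $i$ the element in position $b$. The invertible affine maps of $\mathbb Z_p$ act transitively on these progressions. Averaging (8) over the affine images of $H$ gives
$$|I|\,\bar f_b\le R(|H|+1).$$
Thus $\bar f_b\le1/2$ for every $b$ once $p$ is large enough in terms of $B$. Lemma 1 then gives $\nu(R)\ge B/2$.

The exponent of $R$ does not depend on $B$. Letting $B$ grow slowly with $p$, Corollary 1 shows that there is no benefit. □

## 6 Conclusion and Discussion

The explain-away effect identified in [6] cannot in general be replaced by a better attractive model. When a Nikodym set is no larger than the support, attractive priors lose the whole first-order benefit of the groups, and their posteriors fail where SCP succeeds. For monotone shrinkage with polynomially many groups of subpolynomial size, saturation is the only obstruction to an unbounded gain.

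The estimator of Theorem 3(ii) need not be a posterior mean or be efficiently computable. It remains open whether an attractive prior can always realize the gain when the saturation number is small. Our lower bounds also do not rule out good attractive priors for mildly overlapped groups such as small image patches.
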